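# On the Recovery Threshold of Coded $n$-Matrix Multiplication with Jointly Encoded Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-round computation of a product of $n$ large matrices by straggling workers, each of which stores a $1/m$ fraction of the total input. Existing codes encode every factor on its own. We ask whether it helps to send a worker sums of blocks of *different* factors, and show that it does. Our results concern codes with linear encoding and decoding over a sufficiently large field. Let $h=\lceil n/2\rceil$. We prove that every such code has recovery threshold at least $h!\,(m/n)^h$ in the limit of large matrices. For each odd $n\ge3$, our MixDot codes attain this bound up to a factor $1+o(1)$ as $m\to\infty$. For three matrices the optimum is thus asymptotic to $\frac29m^2$, whereas the $n$-matrix code of Dutta et al. needs $m^2+m-1$ workers and separate encoding needs at least $\frac49m^2$. For even $n$ and $m\ge n^3$, we attain the bound up to a factor polynomial in $n$. For long chains and large $m$, the optimal threshold grows by a factor $(1+o(1))\sqrt{m/(2e)}$ per matrix, compared with $\sqrt m$ for existing codes.

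## I. Introduction

Coded computation protects a distributed job against stragglers by giving the workers redundant combinations of the data. A code is judged by its *recovery threshold*, the number of workers whose results always suffice. For two matrices, with a $1/m$ fraction of each stored per worker, Polynomial codes [2] have threshold $m^2$ and MatDot codes [1] have threshold $2m-1$. Yu, Maddah-Ali, and Avestimehr [3] showed that $2m-1$ is optimal among linear codes for the MatDot partition.

Dutta, Fahim, Haddadpour, Jeong, Cadambe, and Grover [1, Sec. VI] also posed the problem of multiplying $n$ matrices of size $N\times N$ in one round, with $nN^2/m$ symbols sent to each worker. Their *$n$-matrix code* has threshold
$$m^{\lceil n/2\rceil}+m^{\lfloor n/2\rfloor}-1. \tag{1}$$
Fan, Saldivia, Soto, and Li [4] extended it to arbitrary partitions, and Gómez-Vilardebò [5] gave multivariate versions that trade computation for storage. We are not aware of a converse for this problem.

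The problem statement in [1] limits only the *total* storage of a worker. Yet in all of these codes, each stored symbol depends on one factor. This paper asks whether the factors should be kept apart, and how low the threshold can go if they are not. Mixing them looks wasteful, since it creates products in which a factor is repeated, missing, or out of order. We show that these products can be removed at little cost, so that one stored symbol can serve in several positions of the chain.

Write $h=\lceil n/2\rceil$. Our contributions, all for the linear codes defined in Section II, are the following.

- In Section III we construct *MixDot codes*. For fixed odd $n\ge3$ and $m\to\infty$, their threshold is $(1+o(1))\,h!\,(m/n)^h$, with any number of stragglers.
- In Section IV we prove the lower bound $h!\,(m/n)^h$ for every $n$, as $N\to\infty$. We also prove larger lower bounds for separate encoding.
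- In Section V we treat even $n$. For $m\ge n^3$ we come within a factor $O(n^7\log n)$ of the lower bound. For each fixed even $n\ge4$, we also halve (1) as $m\to\infty$.
- Also in Section V, we show that for long chains the threshold grows by a factor $(1+o(1))\sqrt{m/(2e)}$ per matrix, where $o(1)$ refers to $m\to\infty$. In this regime, mixing is worth a $2e$-fold increase in memory.

Several of our tools are borrowed. Multiplying sums of blocks and then cancelling the unwanted terms is Pan's trilinear aggregation [6]. Lemma 4 is the embedding into two extra dimensions used by Solomonik and Bläser [7] to aggregate independent matrix products, and the extraction of a leading term by interpolation is due to Bini [8]. Lemma 3 is a form of Lagrange coded computing [9]. The converse uses the partial derivative method of Nisan and Wigderson [10]. Savings from symmetry are known when the task is itself symmetric, as for $\mathbf{AA}^T$ [11], [12]. Here the task has no such symmetry, and the encoder creates it.

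## II. System Model and Problem Statement

### A. System model

We use the system of [1]. A *master node* encodes the input, $P$ *worker nodes* compute without communicating, and a *fusion node* decodes from the workers that finish. The input is a tuple $\mathbf D=(\mathbf D^{(1)},\dots,\mathbf D^{(n)})$ of $N\times N$ matrices over a field $\mathbb F$, and the output is
$$\mathbf C=\mathbf D^{(1)}\mathbf D^{(2)}\cdots\mathbf D^{(n)}.$$

**Definition 1 (Linear code).** In a *linear code with storage $w$*, each worker receives at most $w$ $\mathbb F$-linear forms in the entries of $\mathbf D$ and returns finitely many polynomials in them. The code has *recovery threshold at most $k$* if, for every set of $k$ workers, each entry of $\mathbf C$ is identically equal to an $\mathbb F$-linear combination of the polynomials that they return.

**Definition 2 (Separate encoding).** A linear code is *separately encoded* if each form involves only one of the $n$ matrices. The division of storage among the matrices is arbitrary and may vary from worker to worker.

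Definition 1 assumes no block partition and does not limit a worker's computation or output. Some restriction on the decoder is necessary. Otherwise, as noted in [1], the fusion node could recover the input from $m$ workers and multiply by itself.

### B. Problem statement

Let $n,m\ge2$ be integers and let $w=nN^2/m$. We call $k$ *achievable* if there is an $N_0$ such that, for every multiple $N$ of $N_0$ and every integer $P\geq k$, some linear code with storage $w$ has recovery threshold at most $k$. We wish to determine the least achievable integer, denoted by $k^*(n,m)$.

We take $\mathbb F$ to be infinite. The constructions also work over finite fields that are large enough in terms of the code parameters and $P$, and the converse holds over every field. For fixed $n$, $m$, and $P$, all our encoders and decoders use $O(N^2)$ operations, as the model of [1] requires.

## III. MixDot Codes for an Odd Number of Matrices

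### A. Motivating example and summary of previous results

If $\mathbf D^{(i)}$ is cut into a $t_{i-1}\times t_i$ grid, the code of [4] has threshold
$$\prod_{i=0}^{n}t_i+\prod_{i=1}^{n-1}t_i-1 .$$
For even $n$, two applications of the AM–GM inequality show that no partition within the storage limit improves on (1). For odd $n$, one can cut the even-indexed factors so finely that their storage is negligible. This gives threshold $(1+o(1))(hm/n)^h$, which Section IV shows to be the limit of separate encoding. The next example shows how to go below it.

**Example 1 (Three matrices, middle factor known).** Suppose that we want $\mathbf{ABA}'$ and, for this example only, that every worker already has $\mathbf B$. Cut $\mathbf A$ into row-blocks $\mathbf A_{j,a}$ and $\mathbf A'$ into column-blocks $\mathbf A'_{j,a}$, with $0\le j<q$ and $0\le a<K$. Fix distinct $\beta_1,\dots,\beta_{q+1}\in\mathbb F$, and put
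$$\mathbf U_s=\sum_{j,a}\beta_s^ju^a\mathbf A_{j,a},\qquad \mathbf V_s=\sum_{j,a}\beta_s^jv^a\mathbf A'_{j,a},\qquad \mathbf Y_s=\mathbf U_s^T+\lambda_s\mathbf V_s .$$
Each worker has its own values of $u,v,\lambda_1,\dots,\lambda_{q+1}$ and stores the $q+1$ *slots* $\mathbf Y_s$, which is $(1+1/q)N^2/K$ symbols. For all $s\ne s'$ it returns
$$\mathbf Y_s^T\mathbf B\mathbf Y_{s'}=\mathbf U_s\mathbf B\mathbf U_{s'}^T+\lambda_{s'}\mathbf U_s\mathbf B\mathbf V_{s'}+\lambda_s\mathbf V_s^T\mathbf B\mathbf U_{s'}^T+\lambda_s\lambda_{s'}\mathbf V_s^T\mathbf B\mathbf V_{s'}.$$
The two middle terms contain $K^2$ monomials each. The two outer terms contain only $2K-1$ each, since each lacks one of $u,v$. Hence $2K^2+4K-2$ generic evaluations determine all four terms. The terms $\mathbf U_s\mathbf B\mathbf V_{s'}$ with $s\neq s'$ then determine $\mathbf{ABA}'$, by Lemma 2 below. A Polynomial code with the same total storage needs about $4K^2$ workers. ∎

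### B. General construction

**Theorem 1.** *Fix an odd $n=2h-1\ge3$ and $\epsilon>0$. For all sufficiently large $m$, the threshold $(1+\epsilon)\,h!\,(m/n)^h$ is achievable.*

We need two facts about interpolation.

**Lemma 1.** *Let finitely many sets of Laurent monomials be given, each of size at most $k$. For every $P\ge k$ there are $P$ points with nonzero coordinates such that a Laurent polynomial supported on any one of the sets is determined linearly by its values at any $k$ of the points.*

*Proof.* Enlarge each set to size $k$. For each set and each choice of $k$ points, the evaluation determinant is a nonzero Laurent polynomial in the coordinates of the points, since its $k!$ terms are distinct monomials. Choose the points so that the product of these determinants does not vanish. ∎

**Lemma 2.** *Let $\beta_1,\dots,\beta_{q+h-1}\in\mathbb F$ be distinct. A polynomial $G(\gamma_1,\dots,\gamma_h)$ of degree less than $q$ in each variable is determined linearly by its values at the points $(\beta_{s_1},\dots,\beta_{s_h})$ with $s_1,\dots,s_h$ pairwise distinct.*

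*Proof.* If these values vanish, then $G\cdot\prod_{l<l'}(\gamma_l-\gamma_{l'})$ vanishes on the whole grid $\{\beta_s\}^h$. Its degree in each variable is less than $q+h-1$, so it is zero. ∎

**Construction 1 (MixDot codes, $n$ odd).** Let $K\ge2$, let $t$ be a multiple of $K^{n-1}$, and let $tK$ divide $N$.

**Splitting of input matrices:** For $1\le l\le h$, set
$$t_{2l-2}=K^{2l-2},\qquad t_{2l-1}=t/K^{2l-2}.$$
Cut $\mathbf D^{(i)}$ into a $t_{i-1}\times t_i$ grid of blocks $\mathbf D^{(i)}[a,b]$, indexed from zero. Let $\mu_0=1$, $\mu_{i+1}=\mu_it_i$, and $M=\mu_{n+1}=t^h$. As in the chain codes of [1], [4], define
$$p_i(x)=\sum_{a,b}\mathbf D^{(i)}[a,b]\,x^{b\mu_i-a\mu_{i-1}}.$$
This matrix has $N^2/t$ entries for odd $i$, and $L:=N^2/(tK^2)$ entries for even $i$.

Partition the entries of $p_{2l-1}(x)$ into $K^2$ vectors $v^{(l)}_{j,a}(x)$ of length $L$, where $0\le j,a<K$. Let $J^{(l)}_{j,a}$ be the linear map that writes a vector of length $L$ into the corresponding positions of a zero matrix. Thus
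$$p_{2l-1}(x)=\sum_{j,a}J^{(l)}_{j,a}\big(v^{(l)}_{j,a}(x)\big).$$

**Master node (encoding):** Fix distinct $\beta_1,\dots,\beta_{K+h-1}\in\mathbb F$, and define the slots
$$y_s=\sum_{l=1}^h\lambda_{s,l}\sum_{j,a}\beta_s^j\,u_l^a\,v^{(l)}_{j,a}(x),\qquad 1\le s\le K+h-1 .$$
Each worker is assigned a value of $(x,(u_l),(\lambda_{s,l}))$. It receives all the slots and $p_2(x),p_4(x),\dots,p_{n-1}(x)$, evaluated at that point.

**Worker nodes:** For every tuple $\mathbf s=(s_1,\dots,s_h)$ of distinct slots and all $\mathbf j,\mathbf a\in\{0,\dots,K-1\}^h$, the worker returns
$$T_{\mathbf s,\mathbf j,\mathbf a}=J^{(1)}_{j_1,a_1}(y_{s_1})\;p_2(x)\;J^{(2)}_{j_2,a_2}(y_{s_2})\cdots p_{n-1}(x)\;J^{(h)}_{j_h,a_h}(y_{s_h}).$$

**Fusion node (decoding):** The fusion node interpolates each $T_{\mathbf s,\mathbf j,\mathbf a}$, recovers $p_1(x)\cdots p_n(x)$, and reads off $\mathbf C$, as explained below.

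*Proof of Theorem 1.* We proceed in four steps.

*Step 1: The polynomial $p_1(x)\cdots p_n(x)$ determines $\mathbf C$.* Since $t_0=1$, the product of the blocks $\mathbf D^{(i)}[a_i,b_i]$ appears with exponent
$$b_n\mu_n+\sum_{i=1}^{n-1}(b_i-a_{i+1})\mu_i. \tag{2}$$
We have $|b_i-a_{i+1}|<t_i$. Reducing (2) modulo $\mu_2,\dots,\mu_n$ in turn shows that it is a multiple of $\mu_n$ exactly when $b_i=a_{i+1}$ for all $i<n$. The coefficient of $x^{b\mu_n}$ is therefore the $b$-th column-block of $\mathbf C$.

*Step 2: The outputs determine this polynomial.* The slots in $\mathbf s$ are distinct. Hence the monomial $\lambda_{s_1,1}\cdots\lambda_{s_h,h}$ arises in $T_{\mathbf s,\mathbf j,\mathbf a}$ only by taking the $l$-th summand of $y_{s_l}$ for every $l$. The coefficient of $\prod_l\lambda_{s_l,l}u_l^{a_l}$ is thus $G_{\mathbf j,\mathbf a}(\beta_{s_1},\dots,\beta_{s_h})$, where
$$G_{\mathbf j,\mathbf a}(\gamma)=\sum_{\mathbf j'}\gamma_1^{j'_1}\cdots\gamma_h^{j'_h}\;J^{(1)}_{j_1,a_1}\big(v^{(1)}_{j'_1,a_1}\big)\,p_2\cdots p_{n-1}\,J^{(h)}_{j_h,a_h}\big(v^{(h)}_{j'_h,a_h}\big).$$
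Lemma 2 with $q=K$ recovers $G_{\mathbf j,\mathbf a}$. Take its coefficient with $\mathbf j'=\mathbf j$, and sum over $\mathbf j$ and $\mathbf a$. The result is $p_1(x)\cdots p_n(x)$, and all of these operations are linear.

*Step 3: Counting monomials.* Expand $T_{\mathbf s,\mathbf j,\mathbf a}$ by choosing a summand $\iota(l)\in\{1,\dots,h\}$ of $y_{s_l}$ for each $l$. Each map $\iota$ contributes one monomial in the variables $\lambda$.

If $\iota$ is a permutation, there are at most $K^h$ monomials in $u$. The exponents of $x$ have the form (2), so they lie in $[1-\mu_n,\,M-1]$. There are at most $M(1+1/t_n)$ of them.

If $\iota$ is not a permutation, some $u_l$ is absent, so there are at most $(hK)^{h-1}$ monomials in $u$. The exponents of $p_i$ lie in an interval of length $\mu_{i+1}-\mu_{i-1}<M$, so there are at most $nM$ exponents of $x$.

There are fewer than $h^h$ maps of the second kind. The number of monomials is therefore at most
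$$k_0=(tK)^h\left(h!\Big(1+\frac1{t_n}\Big)+\frac{nh^n}{K}\right).$$
For each $\mathbf s$, the possible monomials do not depend on the input. By Lemma 1, the workers' points can be chosen so that the threshold is at most $k_0$.

*Step 4: Parameters.* A worker stores
$$(K+h-1)L+(h-1)L=\Big(1+\frac{n-1}K\Big)\frac{N^2}{tK}$$
symbols. Let $t$ be the least multiple of $K^{n-1}$ with $tK\ge(1+\frac{n-1}K)\frac mn$, so that the storage limit holds. For fixed $K$ and $m\to\infty$ we have $t_n\to\infty$, and
$$\frac{k_0}{(m/n)^h}\longrightarrow\Big(1+\frac{n-1}K\Big)^h\Big(h!+\frac{nh^n}K\Big).$$
This limit is less than $(1+\epsilon)h!$ when $K$ is large enough. ∎

### C. Complexity analyses

Fix $n$ and $\epsilon$, and hence $K$.

**Encoding/decoding complexity:** Both maps are combinations of blocks with coefficients independent of $N$. They cost $O(N^2)$ for fixed $m$ and $P$.

**Each worker's computational cost:** A worker forms a bounded number of chain products. Multiplying each $p_{2l}(x)$ by its right neighbor first gives a total cost of $O(N^3/m^2)$.

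**Communication cost:** Each worker returns a bounded number of $N\times N/t_n$ matrices, which is $O(N^2/m)$ symbols.

These worker costs have the same order in $N$ and $m$ as those of the $n$-matrix code for odd $n$. Their constants, however, grow rapidly with $n$ and $1/\epsilon$.

## IV. Fundamental Limits

**Theorem 2.** *Let $n\ge2$ and $h=\lceil n/2\rceil$. Over any field, a linear code with storage $nN^2/m$ and recovery threshold at most $k\le P$ satisfies*
$$k\ \ge\ h!\,\Big(\frac mn\Big)^h\Big(1+\frac m{N^2}\Big)^{-h}.$$
*In particular, $k^*(n,m)\ge h!\,(m/n)^h$. If the code is separately encoded, then $k\ge(hm/n)^h$ for odd $n$, and $k\ge m^h$ for even $n$.*

*Proof.* An *odd monomial* is a product of one entry from each of the $h$ matrices $\mathbf D^{(1)},\mathbf D^{(3)},\dots$. Define *even monomials* likewise from $\mathbf D^{(2)},\mathbf D^{(4)},\dots$. For a polynomial $f$, let $\Phi(f)$ be the matrix whose entry in row $\alpha$ and column $\beta$ is the coefficient of $\alpha\beta$ in $f$. Here $\alpha$ ranges over the $N^{2h}$ odd monomials, and $\beta$ over the even ones. The map $\Phi$ is linear.

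Suppose that worker $r$ receives the forms $\ell_1,\dots,\ell_{w'}$, where $w'\le w=nN^2/m$. Write $\ell_j=\ell_j^{o}+\ell_j^{e}$ for the parts in the odd-indexed and even-indexed matrices. For each product $\ell^o_{j_1}\cdots\ell^o_{j_h}$, take the vector of its coefficients at the odd monomials. Let $U_r\subseteq\mathbb F^{N^{2h}}$ be the span of these vectors. Since the forms commute,
$$\dim U_r\le\binom{w'+h-1}{h}\le\frac{(w+n)^h}{h!}. \tag{3}$$

If $f$ is a polynomial in the $\ell_j$, then every column of $\Phi(f)$ lies in $U_r$. It suffices to check this for a product of forms. After we substitute $\ell_j=\ell_j^o+\ell_j^e$ and expand, only terms with exactly $h$ factors $\ell^o_j$ contribute, and their columns are multiples of the vectors spanning $U_r$.

Fix a set $S$ of $k$ workers. By linear decodability, every column of every $\Phi(\mathbf C_{a,b})$ lies in $\sum_{r\in S}U_r$. For any indices $a_0,\dots,a_n$, consider the column of $\Phi(\mathbf C_{a_0,a_n})$ indexed by $\mathbf D^{(2)}_{a_1,a_2}\mathbf D^{(4)}_{a_3,a_4}\cdots$. It is the unit vector at $\mathbf D^{(1)}_{a_0,a_1}\mathbf D^{(3)}_{a_2,a_3}\cdots$. Every unit vector arises in this way, so
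$$N^{2h}\le\sum_{r\in S}\dim U_r. \tag{4}$$
The first claim follows from (3) and (4).

Now suppose that the code is separately encoded, and that worker $r$ has $w_i$ forms in $\mathbf D^{(i)}$. Then $\dim U_r\le\prod_{i\text{ odd}}w_i\le(w/h)^h$, and (4) gives $k\ge(hm/n)^h$.

For even $n$, the same reasoning applies to rows. Every polynomial $f$ in this worker's forms therefore satisfies
$$\operatorname{rank}\Phi(f)\le\min\Big(\prod_{i\text{ odd}}w_i,\prod_{i\text{ even}}w_i\Big)\le\Big(\prod_iw_i\Big)^{1/2}\le(w/n)^h.$$
The trace of $\mathbf C$ is a sum of $k$ such polynomials, one for each worker in $S$. Since $\Phi(\operatorname{tr}\mathbf C)$ is a permutation matrix of order $N^{2h}$, we get $k\ge m^h$. ∎

Theorems 1 and 2 together show that, for every fixed odd $n\ge3$,
$$\lim_{m\to\infty}\frac{k^*(n,m)}{m^h}=\frac{h!}{n^h}.$$

**Table I.** Limit of the threshold divided by $m^h$ as $m\to\infty$, for odd $n$.

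| | $n=3$ | $n=5$ | $n=7$ | general $n$ |
|---|---|---|---|---|
| $n$-matrix code [1] | $1$ | $1$ | $1$ | $1$ |
| Best separate encoding | $4/9$ | $27/125$ | $256/2401$ | $h^h/n^h$ |
| MixDot (best linear code) | $2/9$ | $6/125$ | $24/2401$ | $h!/n^h$ |

The proof explains the gain. From $w$ symbols a worker can form about $w^h/h!$ products of $h$ symbols. If each symbol belongs to one factor, at most $(w/h)^h$ of these products are useful. MixDot codes make use of almost all of them.

## V. Even Numbers of Matrices and Long Chains

For even $n$, the two alternating halves of the chain are equally costly, so we mix all $n$ factors. We first solve the problem without stragglers and then add redundancy.

### A. From decompositions to codes

**Definition 3.** A *decomposition of size $R$ and storage $w$* of a matrix $\mathbf G(\mathbf D)$ is an identity
$$\mathbf G(\mathbf D)=\sum_{\rho=1}^RG_\rho(E_\rho\mathbf D).$$
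Here the $E_\rho$ are linear maps into a common space of dimension at most $w$, and the $G_\rho$ are matrix-valued polynomials of degree at most $n$.

**Lemma 3.** *Such a decomposition yields a linear code for $\mathbf G$ with storage $w$ and threshold at most $(n+1)(R-1)+1$, for any number of workers at least this large.*

*Proof.* Let $L_1,\dots,L_R$ be the Lagrange polynomials of distinct points $\alpha_1,\dots,\alpha_R$, and put $E(x)=\sum_\rho L_\rho(x)E_\rho$. Give the workers distinct points $x_r$. Worker $r$ receives $E(x_r)\mathbf D$ and returns $H(x_r)$, where
$$H(x)=\sum_\rho L_\rho(x)\,G_\rho(E(x)\mathbf D).$$
Then $\deg H\le(n+1)(R-1)$ and $\sum_\rho H(\alpha_\rho)=\mathbf G(\mathbf D)$. ∎

### B. MixDot codes for even $n$

**Theorem 3.** *Let $n=2h\geq2$ and $m\ge n^3$. For all multiples $N$ of a suitable $N_0(n,m)$, the product $\mathbf C$ has a decomposition with storage $nN^2/m$ and size $O(n^6\log n)\,h!\,(m/n)^h$. Consequently,*
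$$h!\,(m/n)^h\le k^*(n,m)\le O(n^7\log n)\,h!\,(m/n)^h .$$
*The implied constants are absolute.*

The following lemma (cf. [7]) will cancel products in which a factor is repeated or missing.

**Lemma 4.** *For each $t\ge1$ there are a set $Z$ of size $t+2$ and functions $\omega,\phi_1,\dots,\phi_t,\psi_1,\dots,\psi_t:Z\to\mathbb F$ such that*
$$\sum_Z\omega=\sum_Z\omega\phi_a=\sum_Z\omega\psi_a=0,\qquad \sum_Z\omega\phi_a\psi_{a'}=\begin{cases}1,&a=a',\\0,&a\ne a'.\end{cases}$$

*Proof.* Choose $\omega$ nowhere zero with sum zero. The form $\langle f,g\rangle=\sum_Z\omega fg$ is nondegenerate, and the constant function $\mathbf 1$ is isotropic. Hence $\mathbf 1^\perp/\mathbb F\mathbf 1$ is nondegenerate of dimension $t$. Lift a pair of dual bases of this quotient to $\mathbf 1^\perp$. ∎

**Construction 2 (MixDot codes, $n$ even).** Put $q=n^2$ and $\tau=\lceil(1+1/q)m/n^2\rceil$, and let $q\tau$ divide $N$. For $0\le i\le n$, let $t_i=n$ if $i$ is even and $t_i=\tau$ if $i$ is odd.

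**Splitting of input matrices:** Cut $\mathbf D^{(i)}$ into $q$ pieces $\mathbf D^{(i)}_j$, $j\in\mathbb Z_q$. Use column-blocks for odd $i$ and row-blocks for even $i$. Then
$$\mathbf C=\sum_{\mathbf j\in\mathbb Z_q^h}\mathbf C_{\mathbf j},\qquad \mathbf C_{\mathbf j}=\prod_{l=1}^h\mathbf D^{(2l-1)}_{j_l}\mathbf D^{(2l)}_{j_l}.$$
Cut each piece into a $t_{i-1}\times t_i$ grid, indexed from one. Take $Z_i,\omega_i,\phi_{i,a},\psi_{i,a}$ from Lemma 4 with $t=t_i$. For $z\in\mathcal Z:=Z_0\times\dots\times Z_n$, define
$$\widetilde{\mathbf D}^{(i)}_j(z)=\sum_{a,a'}\psi_{i-1,a}(z_{i-1})\,\phi_{i,a'}(z_i)\,\mathbf D^{(i)}_j[a,a'].$$

**Master node (encoding):** Given $z\in\mathcal Z$, a shift $\delta\in\mathbb Z_q^h$, and $\eta\in\mathbb F$, form the slots
$$\mathbf Y_s=\sum_{l=1}^h\Big(\eta^{(2l-1)s}\,\widetilde{\mathbf D}^{(2l-1)}_{s+\delta_l}(z)+\eta^{2ls}\,\widetilde{\mathbf D}^{(2l)}_{s-1+\delta_l}(z)^T\Big),\qquad1\le s\le q+1 .$$
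These are $N/n\times N/(q\tau)$ matrices, so together they have $(1+1/q)N^2/(n\tau)\le nN^2/m$ entries. The maps $E_\rho$ are these encodings, for the triples $(z,\delta,\eta)$ selected in the proof.

**Worker nodes:** Call $\mathbf s\in\{1,\dots,q\}^h$ *admissible* if $s_{l+1}\ge s_l+2$ for all $l<h$. The blocks of each $G_\rho$ are linear combinations of the products
$$\Pi_{\mathbf s}=\mathbf Y_{s_1}\mathbf Y_{s_1+1}^T\,\mathbf Y_{s_2}\mathbf Y_{s_2+1}^T\cdots\mathbf Y_{s_h}\mathbf Y_{s_h+1}^T,\qquad\mathbf s\text{ admissible}.$$

**Fusion node (decoding):** The decomposition is turned into a code, and decoded, as in Lemma 3.

*Proof of Theorem 3.* Fix $\delta$, an admissible $\mathbf s$, and $c,c'\in\{1,\dots,n\}$. Consider the polynomial
$$F(\eta)=\sum_{z\in\mathcal Z}\phi_{0,c}(z_0)\,\psi_{n,c'}(z_n)\prod_{i=0}^n\omega_i(z_i)\cdot\Pi_{\mathbf s}(z,\delta,\eta).$$
Expand $\Pi_{\mathbf s}$ by choosing, for each position $\nu=1,\dots,n$, the matrix $\mathbf D^{(\iota(\nu))}$ that supplies that position.

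*Step 1: Only permutations survive.* Let $n_i=|\iota^{-1}(i)|$ for $1\le i\le n$, and set $n_0=n_{n+1}=1$. After expanding into blocks, the sum over $z$ factors into sums over the individual $z_i$. The sum over $z_i$ involves $\omega_i$ and exactly $n_i+n_{i+1}$ functions $\phi_{i,a}$ or $\psi_{i,a}$. By Lemma 4, it vanishes unless $n_i+n_{i+1}\ge2$. On the other hand,
$$\sum_{i=0}^n(n_i+n_{i+1})=2(n+1).$$
In a surviving term, every $n_i+n_{i+1}$ therefore equals $2$. Since $n_0=1$, all $n_i$ equal $1$.

*Step 2: The identity is the leading term.* Let $\sigma=(s_1,s_1+1,\dots,s_h,s_h+1)$, which is strictly increasing. A permutation $\iota$ contributes to the power of $\eta$ with exponent $\sum_\nu\sigma_\nu\iota(\nu)$. By the rearrangement inequality, the identity is the unique maximizer.

For the identity, the orthogonality relations of Lemma 4 match all adjacent block indices. Hence the coefficient of $\eta^{\sum_\nu\nu\sigma_\nu}$ in $F$ is the $(c,c')$ block of $\mathbf C_{\mathbf s+\delta}$. Since $\deg F<(q+1)n^2$, this coefficient is a linear combination of the values of $F$ on any fixed set of $(q+1)n^2$ points.

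*Step 3: Few shifts are needed.* The number of admissible tuples is
$$\binom{q-h+1}{h}\ge\frac{q^h(1-n/q)^h}{h!}\ge\frac{q^h}{2\,h!}.$$
For a uniformly random $\delta$, a given $\mathbf j\in\mathbb Z_q^h$ thus has the form $\mathbf s+\delta$, with $\mathbf s$ admissible, with probability at least $1/(2\,h!)$. Take $\Delta=\lceil2\,h!\,h\ln q\rceil$ independent shifts. The expected number of tuples $\mathbf j$ that they all miss is less than one, so some choice of $\Delta$ shifts misses none.

Assign each $\mathbf j$ to one shift that covers it, and add the resulting expressions for the $\mathbf C_{\mathbf j}$. Grouping terms by $(z,\delta,\eta)$ gives a decomposition of $\mathbf C$ of size at most $\Delta(q+1)n^2|\mathcal Z|$.

*Step 4: Size.* Since $m\ge n^3$, we have $\tau+2\le(1+4/n)\,m/n^2$. Therefore
$$|\mathcal Z|=(n+2)^{h+1}(\tau+2)^h\le e^3(n+2)(m/n)^h.$$
As $\Delta=O(n\log n)\,h!$, the size is $O(n^6\log n)\,h!\,(m/n)^h$. Lemma 3 and Theorem 2 give the bounds on $k^*$. ∎

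By Stirling's formula, $h!\,(m/n)^h=\Theta(\sqrt n)\,(m/2e)^{n/2}$. Thus, for even $n$ and $m\geq n^3$, mixing improves on every separately encoded code by a factor of $(2e)^{n/2}$, up to a polynomial in $n$. For small $n$ the polynomial outweighs this gain. A different mixed code still improves on (1).

**Proposition 1.** *For each fixed even $n\ge4$, we have $k^*(n,m)\le(1+o(1))\,m^{n/2}$ as $m\to\infty$.*

*Proof.* See the Appendix. ∎

### C. Long chains

We now fix the memory and let the chain grow.

**Theorem 4.** *For every $m\ge8$,*
$$\sqrt{\frac m{2e}}\le\liminf_{n\to\infty}k^*(n,m)^{1/n}\le\limsup_{n\to\infty}k^*(n,m)^{1/n}\le\Big(1+O\Big(\frac{\log m}{m^{1/3}}\Big)\Big)\sqrt{\frac m{2e}}.$$

*Proof.* Theorem 2 and the inequality $h!\ge(h/e)^h$ give $k^*(n,m)\ge(m/2e)^h$. This proves the lower bound.

For the upper bound, let $g$ be the largest even integer with $g^3\le m$. Cut the chain into segments of $g$ matrices and a remainder of fewer than $g$. By Theorem 3 and Stirling's formula, each full segment has a decomposition with storage $gN^2/m$ and size
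$$R_g=O(g^8)\,(m/2e)^{g/2}.$$
Cutting each matrix of the remainder into $m$ column-blocks gives a decomposition of size at most $m^g$, with storage $N^2/m$ per matrix.

When decompositions of consecutive segments are multiplied, their sizes multiply, while their storages and degrees add. Lemma 3 therefore gives
$$k^*(n,m)\le(n+1)\,m^g\,R_g^{\lfloor n/g\rfloor}.$$
The upper limit is at most $R_g^{1/g}\le(1+O(g^{-1}\log g))\sqrt{m/2e}$. Since $g=\Theta(m^{1/3})$, the theorem follows. ∎

### D. Complexity analyses

In the code of Theorem 3, a worker returns one $N\times N$ matrix. For fixed $n$, it computes each $\Pi_{\mathbf s}$ in $O(N^3/m)$ operations by first forming the small products $\mathbf Y_{s_l+1}^T\mathbf Y_{s_{l+1}}$. Both costs have the same order in $N$ and $m$ as for the $n$-matrix code. The number of admissible tuples, however, is superexponential in $n$. For the code of Theorem 4 we claim only a worker cost of $O(N^3)$, with a constant that depends on $n$ and $m$.

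## VI. Discussion and Future Work

Encoding the factors separately is suboptimal for matrix chains, and for even $n$ the loss grows exponentially with the length of the chain. For odd $n$, the dimension count of Theorem 2 gives the exact asymptotic threshold of linear codes, and tolerating arbitrarily many stragglers costs nothing in the leading term.

### A. Coded tensor products

The discussion in [1] computes $\mathbf A\otimes\mathbf A'$ with threshold $m^2$ and storage $2N^2/m$. In Example 1, let the workers return $\mathbf Y_s\otimes\mathbf Y_{s'}$ instead, and take $K=\lceil(1+1/q)m/2\rceil$. Letting $q$ grow gives threshold $(1+o(1))m^2/2$.

This is asymptotically optimal among linear codes. The output spans $N^4$ independent quadratic forms, while the quadratic parts of one worker's polynomials span at most $\binom{w+1}2$ dimensions. The construction does not address the high decoding cost pointed out in [1].

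### B. Open questions

We have not determined the leading constant for even $n$. For $n=4$, our bounds place it between $1/8$ and $1$. Our gains are also asymptotic, and the workers form many small products. It would be useful to find mixed codes that win at moderate $m$ with small computational overhead. Finally, Theorem 2 does not cover nonlinear encoders, or nonlinear decoders of low complexity.

## Appendix: Proof of Proposition 1

Write $n=2h$, $\mathbf A^{(l)}=\mathbf D^{(2l-1)}$, and $\mathbf B^{(l)}=\mathbf D^{(2l)}$. Let $\mathbf C'=\prod_{l=3}^h\mathbf A^{(l)}\mathbf B^{(l)}$, which is the identity if $h=2$.

Fix an integer $c\ge2$ and put $q=(n+1)c^h$. Let $\mu=2\tau$ be the least even integer that is at least $cm/(c-1)$. Let $\nu$ be the least multiple of $q$ that is at least $cm$. Then $1/\mu+1/\nu\le1/m$. We take $N$ divisible by $q\mu\nu$.

For $l=1,2$, cut $\mathbf A^{(l)}$ into column-blocks $\mathbf A^{(l)}_{s,a}$ and $\mathbf B^{(l)}$ into row-blocks $\mathbf B^{(l)}_{s,a}$, with $1\le s\le q$ and $0\le a<\tau$. Putting $\Gamma^{(l)}_s=\sum_a\mathbf A^{(l)}_{s,a}\mathbf B^{(l)}_{s,a}$, we have
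$$\mathbf C=\sum_{s,s'}\Gamma^{(1)}_s\Gamma^{(2)}_{s'}\mathbf C'.$$
Each worker runs two codes, one for the terms with $s\ne s'$ and one for those with $s=s'$.

*Terms with $s\neq s'$.* Let $p=\tau+2$, fix distinct $\beta_1,\dots,\beta_q\in\mathbb F$, and define
$$\mathbf Y_s(v)=(v^{p\tau}-\beta_s)\sum_a\mathbf A^{(1)}_{s,a}v^{a+1}+\sum_a\mathbf A^{(2)}_{s,a}v^{pa},$$
$$\mathbf Y'_s(v)=(v^{p\tau}-\beta_s)\sum_a\mathbf B^{(1)}_{s,a}v^{\tau-a}+\sum_a\mathbf B^{(2)}_{s,a}v^{p(\tau-1-a)}.$$
Encode the remaining factors by the $n$-matrix code of [1] with parameter $\mu$. That is, for $l\ge3$, cut $\mathbf A^{(l)}$ into $\mu$ column-blocks and $\mathbf B^{(l)}$ into $\mu$ row-blocks, and store the factors of
$$Q(x)=\prod_{l=3}^h\Big(\sum_{a=0}^{\mu-1}\mathbf A^{(l)}_ax^{a\mu^{l-3}}\Big)\Big(\sum_{a=0}^{\mu-1}\mathbf B^{(l)}_ax^{(\mu-1-a)\mu^{l-3}}\Big).$$
Let $M=\mu^{h-2}$. Then $\deg Q\le2M-2$, and the coefficient of $x^{M-1}$ in $Q$ is $\mathbf C'$, by the argument used for (2).

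Each worker has its own value of $x$ and stores all $\mathbf Y_s(x^M)$ and $\mathbf Y'_s(x^M)$ as well. This code uses $nN^2/\mu$ symbols in total. For all $s\ne s'$, the worker returns $W_{s,s'}(x^M)\,Q(x)$, where
$$W_{s,s'}=\mathbf Y_s\mathbf Y'_s\mathbf Y_{s'}\mathbf Y'_{s'}.$$
The degree in $x$ is less than $(4\tau(\tau+3)+2)M=(\mu^2+6\mu+2)\mu^{h-2}$, so that many workers suffice to interpolate. The coefficients at exponents congruent to $M-1$ modulo $M$ give $W_{s,s'}(v)\mathbf C'$.

Reduce this polynomial modulo $v^{p\tau}-\beta_{s'}$, and take the coefficient of $v^{p\tau-1}$. The reduction removes $\mathbf A^{(1)}$ and $\mathbf B^{(1)}$ from slot $s'$. In slot $s$, it replaces $v^{p\tau}-\beta_s$ by $\beta_{s'}-\beta_s$.

The exponents attached to $\mathbf A^{(1)}$ and $\mathbf B^{(1)}$ then lie in $[1,p-2]$, and all other exponents are multiples of $p$. A total congruent to $-1$ modulo $p$ therefore requires both $\mathbf A^{(1)}_{s,a}$ and $\mathbf B^{(1)}_{s,a}$, with the same $a$. Congruence to $-1$ modulo $p\tau$ further forces the two indices in slot $s'$ to agree, and the total is then exactly $p\tau-1$. The coefficient is thus
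$$(\beta_{s'}-\beta_s)^2\,\Gamma^{(1)}_s\Gamma^{(2)}_{s'}\mathbf C',$$
which gives the desired term.

*Terms with $s=s'$.* Write each $\Gamma^{(l)}_s$ as a sum of $\nu/q$ products of a column-block and a row-block. Write each $\mathbf A^{(l)}\mathbf B^{(l)}$ with $l\ge3$ as a sum of $\nu$ such products. This decomposes $\sum_s\Gamma^{(1)}_s\Gamma^{(2)}_s\mathbf C'$ with storage $nN^2/\nu$ and size
$$q(\nu/q)^2\nu^{h-2}=\nu^h/q.$$
Lemma 3 gives threshold at most $(n+1)\nu^h/q=(\nu/c)^h$.

Together the two codes meet the storage limit, and the recovery threshold is at most the larger of their thresholds. Hence
$$\limsup_{m\to\infty}\frac{k^*(n,m)}{m^h}\le\Big(\frac c{c-1}\Big)^h .$$
Letting $c\to\infty$ completes the proof. ∎
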